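\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\kint}{k^{\mathrm{int}}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{\bf The Shortest Conservative Software Reliability Demonstrations Using $d$ Prior Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conservative Bayesian assessments replace a prior distribution for the software's failure probability with a few prior probabilities, and pay for this with longer tests. We determine, asymptotically, the least that must be paid. Suppose demands are i.i.d., the stated probabilities agree with the uniform prior, and the software must survive $m$ future demands with probability at least $(1-\eps)^m\ge1/2$. The full prior needs order $1/\eps$ test demands. For fixed $d$ and $\eps\to0$, the probabilities of the best $d$ events, used with the best test of bounded length, need $(1+o(1))\log^{(d)}(1/\eps)/(\Lambda_d\,\eps)$ demands. Here $\log^{(d)}$ is the $d$-fold iterated logarithm, and $\Lambda_d$ is an extremal constant of $0/1$ matrices that grows like $d^{(1/2+o(1))d}$. Partitions into $d+1$ intervals obey the same law with $1$ in place of $\Lambda_d$ when no failures are seen; a fixed positive number of failures costs them exactly one more interval. As $d$ grows, the cost relative to the full prior drops from unbounded to $1+o(1)$ within four further events, at $d=\log^*(1/\eps)-\log^*\log^*(1/\eps)+O(1)$. The results hold, with modified constants, for every fixed Beta prior.
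\end{abstract}

\section{Introduction}

Safety-critical on-demand software is often accepted only after a long run of random test demands. The stopping rule of \citet{LW97} says how long: test until the posterior probability of surviving the next $m$ demands reaches $1-\alpha$. That rule needs a complete prior distribution for the \emph{probability of failure on demand} (\emph{pfd}), which evidence rarely supplies. Under \emph{conservative Bayesian inference} (CBI), an assessor commits only to the probabilities of a few events, and accepts the software when \emph{every} prior with these probabilities supports the claim.

\citet{SM25} solve this problem when the events are intervals that partition $[0,1]$. They also measure what the caution costs. For one requirement, the uniform prior asks for $4602$ failure-free demands, while their three-interval summaries of that same prior ask for $39294$ or more. They observe that this count is not monotonic in the interval endpoints, and they ask how partial specifications are best elicited. How much of the gap comes from the choice of beliefs, and how much would remain under \emph{any} choice?

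To make the question precise, let $X\in[0,1]$ be the \emph{pfd} and let demands fail independently with probability $X$, given $X$. Fix a \emph{reference prior} $\pi$. A \emph{$d$-event specification} is a list of Borel sets $A_1,\ldots,A_d\subset[0,1]$, which may overlap. Its credal set is
\[
\mathcal D=\{\PP:\ \PP(A_i)=\pi(A_i),\ i=1,\ldots,d\}.
\]
A partition into $n$ intervals is thus an $(n-1)$-event specification. An \emph{$N$-demand observation} is an event of positive probability that is determined by the first $N$ demands and, possibly, by independent randomization. Its likelihood has the form
\begin{equation}\label{eq:g}
g(x)=\sum_{j=0}^Nc_jx^j(1-x)^{N-j},\qquad c_j\ge0\text{ and not all zero}.
\end{equation}
One example is a record of $r$ failures and $k$ successes, with $g(x)=x^r(1-x)^k$. Another is passing a sequential test that uses at most $N$ demands. A specification and an observation \emph{certify} the requirement $(m,\alpha)$ if
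\begin{equation}\label{eq:cert}
\frac{\int g(x)(1-x)^m\dd\PP}{\int g(x)\dd\PP}\ge1-\alpha\qquad\text{for all }\PP\in\mathcal D\text{ with }\int g\dd\PP>0 .
\end{equation}
We seek the smallest $N$ for which \eqref{eq:cert} can be arranged with $d$ events.

For a \emph{given} specification, checking \eqref{eq:cert} is well understood, both in robust Bayesian inference (see \citealp{MC91,Lav91,BRM94}) and in CBI (see \citealp{Bis11,SP13}). \citet{SM26} extend their fixed-point solution to overlapping events, and study convergence to ordinary Bayesian inference under refinement. Interactive approaches to robustness have been proposed (see \citealp{MMC96}), and sample sizes have been computed for given classes of priors (see \citealp{BDG08}). To our knowledge, none of these works bounds the test length from below over all specifications of a given size. This paper: \textbf{i)} finds the asymptotically shortest test, including its leading constant, for interval partitions and for arbitrary events; \textbf{ii)} locates the number of beliefs at which the cost of conservatism disappears; \textbf{iii)} revisits the example above, where the best three intervals need between $10000$ and $11000$ demands. Section~\ref{sec:results} states the assumptions and results. Section~\ref{sec:disc} explains them and gives their practical implications and limitations.

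\section{Results}\label{sec:results}

Write $\eps=1-(1-\alpha)^{1/m}$ for the largest \emph{pfd} that meets the requirement, and $M=1/\eps$. We assume throughout that:
\begin{enumerate}
\item[(H1)] $m\ge1$ is an integer and $0<\alpha\le\frac12$;
\item[(H2)] $\pi$ is fixed and has no atoms, and $\pi[0,x]/x^\gamma$ has a finite positive limit as $x\downarrow0$, for some $\gamma>0$.
\end{enumerate}
Every $\mathrm{Beta}(\gamma,\beta)$ prior satisfies (H2), and the uniform prior has $\gamma=1$. Unless stated otherwise, limits are taken as $\eps\to0$ along any sequence of requirements satisfying (H1). Logarithms are natural, $\log^{(j)}$ and $\exp^{(j)}$ are $j$-fold iterates, and $\log^*M$ is the least $j\ge0$ with $\exp^{(j)}(1)\ge M$.

Proposition~\ref{prop:dual} restates \eqref{eq:cert} as a problem of approximation from below. It is a standard use of linear programming duality (\emph{cf.} \citealp{Hai65,BRM94}).

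\begin{proposition}\label{prop:dual}
Let $\Psi(x)=g(x)\bigl((1-x)^m-(1-\alpha)\bigr)$. Then \eqref{eq:cert} holds if, and only if, some function $S=\lambda_0+\sum_{i=1}^d\lambda_i\mathbf 1_{A_i}$ with real coefficients satisfies $S\le\Psi$ on $[0,1]$ and $\int S\dd\pi\ge0$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:prelim}.\end{proof}

We call such an $S$ a \emph{certificate}. For a record of $r$ failures and $k$ successes, consider the least $k$ that certifies the requirement (infinity if there is none). Denote it by
\begin{itemize}
\item $k_\pi(r)$, when $\mathcal D$ is replaced by $\{\pi\}$;
\item $\kint_n(r)$, when the best partition into at most $n$ intervals is used;
\item $k_d(r)$, when the best $d$-event specification is used.
\end{itemize}
Finally, let $N_d$ be the least $N$ for which some $d$-event specification and some $N$-demand observation certify the requirement. Clearly $N_d\le k_d(r)+r$. Since $\pi\in\mathcal D$, both $\kint_n(r)$ and $k_d(r)$ are at least $k_\pi(r)$.

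Our first theorem gives the best that can be achieved in the setting of \citet{SM25}.

\begin{theorem}\label{thm:int}
Fix $d\ge1$ and $r\ge0$. Let $n=d+1$ if $r=0$, and $n=d+2$ if $r\ge1$. Then
\[
\kint_n(r)=(\gamma+o(1))\,M\log^{(d)}M .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:int}.\end{proof}

Overlapping events can cut $[0,1]$ into $2^d$ cells rather than $d+1$, and a general test can weigh the evidence in many ways. Neither freedom gains another logarithm. Overlap can, however, improve the constant. Define
\begin{equation}\label{eq:chi}
\chi_d=\max\Bigl\{\sum_{i=1}^d\max(w_i,0):\ Zw=(1,\ldots,1)^{\mathsf T},\ Z\in\{0,1\}^{d\times d}\text{ invertible}\Bigr\},
\end{equation}
and put $\Lambda_d=\max\{1,\ \chi_d^{1/\gamma}-1\}$.

\begin{theorem}\label{thm:events}
Fix $d\ge1$ and $r\ge0$. Then both $N_d$ and $k_d(r)$ equal
\[
\Bigl(\frac{\gamma}{\Lambda_d}+o(1)\Bigr)M\log^{(d)}M .
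\]
Moreover, $\chi_1=1$, $\chi_2=2$, $\chi_d\ge d$, and $\chi_d=d^{(1/2+o(1))d}$ as $d\to\infty$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:events}. The growth of $\chi_d$ is deduced from a theorem of \citet{AV97}.\end{proof}

\begin{corollary}\label{cor:overlap}
Let $\pi$ be uniform and fix $d$. The ratio $\kint_{d+1}(0)/k_d(0)$, between the best failure-free tests based on $d$ quantiles and on $d$ arbitrary events, tends to $1$ if $d\le2$, and to $\chi_d-1\ge d-1$ if $d\ge3$.
\end{corollary}
\begin{proof}Take $\gamma=1$ in Theorems~\ref{thm:int} and~\ref{thm:events}.\end{proof}

Now let the number of beliefs grow. Let $d_*=d_*(\eps)$ be the least $d\ge1$ with $\exp^{(d-1)}(d)\ge M$.

\begin{theorem}\label{thm:threshold}
Fix $r\ge0$. Then $k_\pi(r)=\Theta(M)$, and the following hold.
\begin{enumerate}
\item[(i)] For arbitrary events, $k_{d_*}(r)/k_\pi(r)\to1$, whereas $N_{d_*-4}/k_\pi(r)\to\infty$. The threshold satisfies
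\[
d_*=\log^*M-\log^*\log^*M+O(1).
\]
\item[(ii)] For partitions into $n=n(\eps)$ intervals, $\kint_n(r)/k_\pi(r)$ tends to $1$ if $n-\log^*M\to+\infty$, and to $\infty$ if $n-\log^*M\to-\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:threshold}.\end{proof}

The last result is not asymptotic. It concerns the first requirement in Table~1 of \citet{SM25}.

\begin{proposition}\label{prop:num}
Let $\pi$ be uniform, $m=46$ and $\alpha=0.009895$. Then $10000<\kint_3(0)\le11000$. Also, $k_2(1)\le17500$ and $\kint_4(1)\le17500$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:num}.\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Why Each Belief Is Worth One Logarithm}

Take the uniform prior and $k$ failure-free demands. If the assessor states only the probability that the \emph{pfd} is acceptable, the worst-case prior moves all remaining mass to just above $\eps$. That mass outweighs the acceptable mass by a factor of order $M$, and testing discounts it by about $e^{-k\eps}$. So $k\eps$ must be about $\log M$. A second belief, about $\PP(X\le\eps\log M)$, keeps most of the mass where testing easily rules it out. The mass still free to move outweighs the acceptable mass only by a factor of order $\log M$, so $k\eps\approx\log\log M$ is enough. Each further belief repeats this gain.

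The lower bound says that nothing is faster. A certificate built from $d$ events may take $2^d$ values, but these values occupy at most $d+1$ multiplicative scales (Lemma~\ref{lem:scales}). To stay below an exponentially decaying function without losing its whole integral, a certificate can descend by only one exponential from one scale to the next (Lemma~\ref{lem:tower}).

The lower bounds also cover weaker beliefs. Interval-valued or comparative statements about $\PP(A_1),\ldots,\PP(A_d)$ that are true of $\pi$ define a credal set containing $\mathcal D$, so they cannot shorten the test. Nor does it help to choose the events after seeing the test record, since $k_d(r)$ already minimizes over events for each record.

\subsection{Properties of the Optimal Specifications}

For any fixed $0<\delta<1/3$, the partition with cut points
\[
\delta\eps,\quad2\delta\eps,\quad\eps\log^{(d-1)}M,\quad\ldots,\quad\eps\log\log M,\quad\eps\log M
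\]
is asymptotically within a factor $1/(1-3\delta)$ of Theorem~\ref{thm:int}. Here $d-1$ cut points lie above $\eps$. The first cut point is needed only when $r\ge1$, to stop the worst-case prior from moving the acceptable mass to $0$, where a failure is impossible. \citet{SM25} note that two intervals are useless after a failure. Theorem~\ref{thm:int} shows that, to leading order, failures cost exactly one interval for every fixed $n\ge3$. By Theorem~\ref{thm:events}, this cost is due to insisting on a partition into intervals.

The gain from overlap has a simple reading when $Z$ in \eqref{eq:chi} is the identity. Split $[0,1]$ into an acceptable set $Q$, a borderline set $Q'$, and $d$ bands of larger \emph{pfd}s. Let $A_i$ be the event ``$X$ lies in $Q$ or in band $i$''. Each $\PP(A_i)$ limits the mass in one band, as a partition would. But also
\[
\sum_{i=1}^d\PP(A_i)-1=(d-1)\PP(Q)-\PP(Q').
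\]
If the left side is positive, the same $d$ numbers bound $\PP(Q)$ from below and $\PP(Q')/\PP(Q)$ from above. So a borderline set almost $d-1$ times as probable as $Q$ is controlled without a belief of its own. Nearly singular $0/1$ matrices, the ``anti-Hadamard'' matrices of \citet{GS84} and \citet{AV97}, raise $d-1$ to $d^{(1/2+o(1))d}$. Theorem~\ref{thm:events} shows that, with the best matrix, this device captures all of the leading-order gain from overlap.

\subsection{Practical Applications and Implications}

Table~\ref{tab} compares Proposition~\ref{prop:num} with the published figures. Both CBI columns rest on two probabilities taken from the uniform prior.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
Failures & Uniform prior & Best of the three published partitions & Proposition~\ref{prop:num}\\
\midrule
0 & 4602 & 39294 & 11000\\
1 & 9229 & 52320 & 17501\\
\bottomrule
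\end{tabular}
\caption{\textit{Total demands that suffice for $m=46$, $\alpha=0.009895$. The middle columns are from Table~1 of \citet{SM25}. The last column uses the events $[0,\,6\times10^{-5}]$ and $(6\times10^{-5},\,1.5\times10^{-3}]$ for no failures, and $(1.5\times10^{-5},\,8.5\times10^{-5}]$ and $(8.5\times10^{-5},\,1.1\times10^{-3}]$ for one failure.}}
\label{tab}
\end{table}

Here $M\approx4626$, so $M\log M\approx39000$ and $M\log\log M\approx9900$. The published partitions put both cut points below $\eps$, and their best failure-free figure is close to the leading term for a single belief. Moving one cut point well above $\eps$ removes more than $70\%$ of that testing, and no further adjustment of three intervals can remove another $10\%$ of what is left. So an assessor who already has some confidence that the software is acceptable can gain much from evidence on how likely it is to miss the target \emph{narrowly}.

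\subsection{Limitations and Future Work}

Theorems~\ref{thm:int}--\ref{thm:threshold} are asymptotic, and iterated logarithms grow slowly: $\log^*10^9=4$. For large $d$, the constant $\Lambda_d$ and the second term of $d_*$ describe the limits of the method, and should not be read as savings at realistic targets. The overlapping constructions also rely on accurate probabilities for unfamiliar events. It would be useful to know how much of their gain survives elicitation error.

The restriction to probabilities of events matters. For a given record, the single expectation $\int\Psi\dd\pi$ would settle the assessment, although stating it amounts to stating the conclusion. Assumption (H2) excludes priors with a positive probability of fault-freeness. Finally, our constructions fix $r$, and our lower bounds measure a sequential test by its maximum length. Expected length, and dependent demands, are not treated here.

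\newpage
\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\begin{description}
\item[Appendix A:] Proof of Proposition~\ref{prop:dual}, and preliminary estimates;
\item[Appendix B:] The scales of a certificate, used in all of the asymptotic lower bounds;
\item[Appendices C, D, E:] Proofs of Theorems~\ref{thm:int}, \ref{thm:events} and~\ref{thm:threshold};
\item[Appendix F:] Proof of Proposition~\ref{prop:num}.
\end{description}

\section{Proof of Proposition~\ref{prop:dual}, and preliminary estimates}\label{app:prelim}

A prior with $\int g\dd\PP=0$ has $\int\Psi\dd\PP=0$. So \eqref{eq:cert} says that $\int\Psi\dd\PP\ge0$ for all $\PP\in\mathcal D$. If $S$ is a certificate, then $\int\Psi\dd\PP\ge\int S\dd\PP=\int S\dd\pi\ge0$.

Conversely, suppose \eqref{eq:cert} holds. Let $v=(\mathbf 1_{A_1},\ldots,\mathbf 1_{A_d})$ and, for $z$ in the range of $v$, let $\Psi_z=\inf\{\Psi(x):v(x)=z\}$. Consider minimizing $\sum_zq_z\Psi_z$ subject to $q_z\ge0$, $\sum_zq_z=1$ and $\sum_zq_zz=\int v\dd\pi$. This finite linear program is feasible, because $\pi$ gives a solution. For any feasible $q$, placing mass $q_z$ at a near-minimizer of $\Psi$ in $v^{-1}(z)$ gives a prior in $\mathcal D$. So the minimum is non-negative. By duality, there is an affine function $s$ on $\mathbb R^d$ with $s(z)\le\Psi_z$ on the range of $v$ and $s(\int v\dd\pi)\ge0$. Take $S=s\circ v$.\hfill$\square$

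\medskip\noindent\textbf{Rescaling.}
In Appendices~\ref{app:prelim}--\ref{app:threshold}, $\eps$ is sufficiently small and we use the variable $u=x/\eps\in[0,M]$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\pi$ and may change from line to line. Put
\[
\mu(B)=\frac{\pi(\eps B)}{\pi[0,\eps]},\qquad\ell(u)=\frac{(1-\eps u)^m-(1-\alpha)}{\alpha},\qquad\psi(u)=G(u)\ell(u),
\]
where $G(u)$ is any positive multiple of $g(\eps u)$. A certificate is now a function $S=s\circ v$, with $s$ affine, such that $S\le\psi$ on $[0,M]$ and $\int S\dd\mu\ge0$. Every Borel map $v:[0,M]\to\{0,1\}^d$ comes from a $d$-event specification.

By (H2), $\pi[0,x]/x^\gamma$ lies between two positive constants on $(0,1]$. Hence $\mu[0,1]=1$ and
\begin{equation}\label{eq:mu}
cu^\gamma\le\mu[0,u]\le Cu^\gamma\quad(0\le u\le M),\qquad\mu[0,u]\to u^\gamma\quad(u\text{ fixed}).
\end{equation}

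The function $\ell$ is convex and decreasing, with $\ell(0)=1$ and $\ell(1)=0$. By (H1), $\alpha\le m\eps\le-\log(1-\alpha)\le2\alpha$, so $|\ell'|\le2$ and $\ell'(1)\le-(1-\alpha)\le-\frac12$. Also $\ell(2)\le-\frac12$, because $(1-2\eps)^m\le(1-\alpha)^2$. Convexity now gives
\begin{equation}\label{eq:ell}
\tfrac12(1-u)\le\ell(u)\le1\quad(u\le1),\qquad\tfrac12\min(u-1,1)\le-\ell(u)\le u-1\quad(u\ge1).
\end{equation}

By \eqref{eq:g}, $g(x)/(1-x)^N$ is non-decreasing on $[0,1)$. So, with $T=\eps N$,
\begin{equation}\label{eq:lik}
G(u)\ge G(u')\Bigl(\frac{1-\eps u}{1-\eps u'}\Bigr)^N\ge G(u')\exp\Bigl(-\frac{T(u-u')}{1-\eps u}\Bigr)\qquad(0\le u'\le u<M).
\end{equation}

\section{The scales of a certificate}\label{app:scales}

Let $S$ be a certificate for an $N$-demand observation, and let $T=\eps N$. We have $S\le0$ on $[1,M]$, and $S<0$ on $(1,M)$, which has positive measure. So $S$ takes a positive value. Multiply $S$ and $G$ by a constant so that $\max S=1$, and choose $u_0<1$ with $S(u_0)=1$. The positive and negative parts of $S$ then satisfy
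\begin{equation}\label{eq:budget}
\int S^-\dd\mu\le\int S^+\dd\mu\le1 .
\end{equation}
Since $G(u_0)\ge\psi(u_0)\ge1$, inequalities \eqref{eq:ell} and \eqref{eq:lik} give
\begin{equation}\label{eq:floor}
|S(u)|\ge\tfrac12\min(u-1,1)\exp\Bigl(-\frac{Tu}{1-\eps u}\Bigr)\qquad(1<u\le M/2).
\end{equation}
Define the finite set
\[
Y=\{1\}\cup\{|S(u)|:\ 1<u\le M/2,\ |S(u)|<1\}\subset(0,1].
\]
For $K\ge1$, call $1\ge b_0\ge\cdots\ge b_q>0$ a \emph{$K$-cover} if $Y\subset\bigcup_j[b_j,Kb_j]$. Note that then $b_0\ge1/K$.

\begin{lemma}\label{lem:tower}
There is a constant $C$, depending only on $\pi$, such that every $K$-cover satisfies
\[
M\le\exp^{(q-j)}\Bigl(C(1+T+\log K)\,b_j^{-1/\gamma}\Bigr)\qquad(0\le j\le q).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:mu}, there is a constant $C_1\ge2$ such that $U_j:=C_1b_j^{-1/\gamma}$ satisfies $\mu[2,U_j]>1/b_j$ whenever $U_j\le M$.

Suppose $U_j\le M/2$. By \eqref{eq:budget}, some $u\in[2,U_j]$ has $|S(u)|<b_j$. This value belongs to $Y$, so it lies in $[b_i,Kb_i]$ for some $i>j$. Hence $j<q$ and, by \eqref{eq:floor},
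\[
Kb_{j+1}\ge|S(u)|\ge\tfrac12e^{-2TU_j}.
\]
Put $R=1+\log C_1+(2T+\log2K)/\gamma$ and $W_j=2RU_j$. Since $U_j\ge1$, the last inequality gives $U_{j+1}\le e^{RU_j}$. Since $2R\le e^R$, it follows that $W_{j+1}\le e^{W_j}$.

In particular, we have shown that $U_q>M/2$. Given $j$, let $i\ge j$ be the first index with $U_i>M/2$. Then $M<W_i\le\exp^{(i-j)}(W_j)\le\exp^{(q-j)}(W_j)$, and $W_j=2RC_1b_j^{-1/\gamma}$.
\end{proof}

The next lemma is akin to an observation of Goemans, reported by \citet{Rad92}, that subset sums cannot decrease geometrically for long.

\begin{lemma}\label{lem:scales}
Let $S=s\circ v$ be built from $d$ events, and let $K=(d+2)!$. There are affinely independent $z_0,\ldots,z_q\in\{0,1\}^d$, so that $q\le d$, for which the numbers $b_j=|s(z_j)|$ form a $K$-cover.
\end{lemma}
\begin{proof}
List the vertices $z\in\{0,1\}^d$ with $0<|s(z)|\le1$ in non-decreasing order of $|s(z)|$. Keep a vertex if it is not in the affine hull of those already kept. Label the kept vertices $z_q,z_{q-1},\ldots,z_0$, in the order in which they were kept.

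Every element of $Y$ equals $|s(z)|$ for a listed vertex $z$. Let $z_j$ be the last vertex kept no later than $z$. Then $(1,z)=\sum_{i\ge j}\omega_i(1,z_i)$ for unique $\omega_i$. Apply Cramer's rule to an invertible square submatrix of this system. Each $\omega_i$ is a ratio of determinants of $0/1$ matrices of order at most $d+1$, so
\begin{equation}\label{eq:cramer}
\omega_i=0\qquad\text{or}\qquad1/(d+1)!\le|\omega_i|\le(d+1)!\,.
\end{equation}
Therefore $b_j\le|s(z)|\le(d+1)(d+1)!\,b_j\le Kb_j$.
\end{proof}

\begin{lemma}\label{lem:fixed}
Fix $d\ge1$ and $K\ge1$, and let $L=\log^{(d)}M$. Consider a sequence of certificates with $\eps\to0$ and $T=O(L)$, each having a $K$-cover with $q\le d$. Then $T\to\infty$, eventually $q=d$, and
\begin{equation}\label{eq:b1}
\log(1/b_1)\ge(\gamma-o(1))L .
\end{equation}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:tower} with $j=0$ gives $L\le\log^{(q)}M=O(1+T)$. So $T\to\infty$. Also $q=d$ eventually, since $\log^{(d-1)}M=e^L$ and $T=O(L)$. Lemma~\ref{lem:tower} with $j=1$ now gives $e^L=O(Lb_1^{-1/\gamma})$, which implies \eqref{eq:b1}.
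\end{proof}

\section{Proof of Theorem~\ref{thm:int}}\label{app:int}

Let $L=\log^{(d)}M$. Step~I proves the lower bound. Step~II gives estimates that are also used in Appendix~\ref{app:events}. Step~III constructs the partition.

\medskip\noindent\textbf{Step I: lower bound.}
Consider any sequence of certifying partitions and records with $\eps\to0$, and let $T=\eps(k+r)$. We must show $\liminf T/L\ge\gamma$, so we may assume $T=O(L)$. Normalize the certificate as in Appendix~\ref{app:scales}. It is constant on each interval of the partition.

The interval containing $u_0$ does not meet $[1,M]$. If $r\ge1$, then $S(0)\le\psi(0)=0$, so the interval containing $0$ is a different one, lying to the left of $u_0$. For either value of $n$, then, at most $d$ intervals meet $(1,M/2]$. So the elements $1=b_0>\cdots>b_q$ of $Y$ form a $1$-cover with $q\le d$.

By Lemma~\ref{lem:fixed}, eventually $q=d$. This forces $|S|\le b_1$ on every interval that meets $(1,M/2]$. For fixed $0<\delta<1$, inequality \eqref{eq:floor} at $u=1+\delta$ gives $\log(1/b_1)\le(1+\delta+o(1))T$. Combine this with \eqref{eq:b1} and let $\delta\to0$.

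\medskip\noindent\textbf{Step II: a staircase for the tail.}
Take $G(u)=u^r(1-\eps u)^k$, where $\eps k/L$ tends to a positive constant. Let $\theta=\eps k-r-1$, so that $\theta\to\infty$ and $\eps\theta\to0$. By \eqref{eq:ell},
\begin{equation}\label{eq:neg}
\psi\ge0\ \text{ on }[0,1],\qquad\psi(u)\ge-u^{r+1}e^{-\eps ku}\ge-e^{-\theta u}\ \text{ on }[1,M].
\end{equation}
On $[0,1]$ we have $(1-\eps u)^k\ge e^{-\eps ku/(1-\eps)}$. So, for fixed $0<\delta<1/3$, there is $c_\delta>0$ independent of $\eps$ with
\begin{equation}\label{eq:pos}
\psi(u)\ge c_\delta e^{-\theta u}\qquad(\delta\le u\le1-\delta).
\end{equation}
If $r=0$, this holds on all of $[0,1-\delta]$.

Fix a constant $t_1\ge1$. Put $t_2=e^L$ and $t_{i+1}=e^{t_i}$ for $2\le i\le d$, so that $t_{d+1}=M$. For $1\le i\le d$, let $J_i=(t_i,t_{i+1}]$ and $\eta_i=e^{-\theta t_i}$. Then $\psi\ge-\eta_i$ on $J_i$. By \eqref{eq:mu}, and because $\theta$ and $t_2$ tend to infinity,
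\begin{equation}\label{eq:tail}
\sum_{i=1}^d\eta_i\,\mu[0,t_{i+1}]\le Ce^{\gamma L-\theta t_1}+Cd\,e^{-(\theta-\gamma)t_2}=O\bigl(e^{\gamma L-\theta t_1}\bigr).
\end{equation}

\medskip\noindent\textbf{Step III: upper bound.}
Take $t_1=1$ and $k=\lceil\gamma ML/(1-3\delta)\rceil$. Define
\[
S=\begin{cases}0&\text{on }[0,\delta],\\ c_\delta e^{-2\delta\theta}&\text{on }(\delta,2\delta],\\-\eta_1&\text{on }(2\delta,t_2],\\-\eta_i&\text{on }J_i,\quad2\le i\le d.\end{cases}
\]
By \eqref{eq:neg} and \eqref{eq:pos}, $S\le\psi$. By \eqref{eq:mu}, $\int S^+\dd\mu$ is at least a positive constant times $e^{-2\delta\theta}$. By \eqref{eq:tail}, $\int S^-\dd\mu=O(e^{\gamma L-\theta})$. Since $(1-2\delta)\theta-\gamma L\to\infty$, eventually $S$ is a certificate. It uses $d+2$ intervals. If $r=0$, the positive value can be used on all of $[0,2\delta]$, leaving $d+1$ intervals. Let $\delta\to0$.\hfill$\square$

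\medskip\noindent\textbf{Remark.}
For any $r$, we may instead give $S$ the value $-\eta_1$ on $[0,\delta]$, since \eqref{eq:tail} already allows for this. Then $S$ takes $d+1$ values, so it is built from $d$ events. Hence
\begin{equation}\label{eq:disjoint}
k_d(r)\le(\gamma+o(1))ML .
\end{equation}

\section{Proof of Theorem~\ref{thm:events}}\label{app:events}

Write $L=\log^{(d)}M$ and $\chi=\chi_d$. Since $N_d\le k_d(r)+r$, it suffices to bound $N_d$ from below and $k_d(r)$ from above. Step~I establishes the properties of $\chi$. Steps~II and~III prove the lower bound, and Step~IV the upper bound.

\medskip\noindent\textbf{Step I: the constant $\chi_d$.}
The identity matrix gives $\chi_d\ge d$. Clearly $\chi_1=1$. For $d=2$, the only possible vectors $w$ are $(1,1)$, $(1,0)$ and $(0,1)$, so $\chi_2=2$.

Let $h$ be an affine function that vanishes at $d$ affinely independent vertices of $\{0,1\}^d$, and let $z_-$ be a vertex with $h(z_-)<0$. Reflect coordinates of the cube so that $z_-$ becomes the origin. In the new coordinates,
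\begin{equation}\label{eq:reflect}
1+h(z)/|h(z_-)|=w\cdot z
\end{equation}
for some vector $w$. The $d$ vertices lie on the hyperplane $w\cdot z=1$, which misses the origin, so they are linearly independent. They are therefore the rows of a matrix $Z$ such that $(Z,w)$ is admissible in \eqref{eq:chi}. It follows that
\begin{equation}\label{eq:ratio}
h(z)\le(\chi-1)\,|h(z_-)|\qquad\text{for every vertex }z .
\end{equation}

Let $\sigma_d$ be the largest absolute value of an entry of the inverse of an invertible $d\times d$ matrix with $0/1$ entries. \citet{AV97} prove that $\sigma_d=d^{(1/2+o(1))d}$. Take a matrix attaining $\sigma_d$, and let $y$ be a column of its inverse, say the $j$-th, with $|y_i|=\sigma_d$ for some $i$. The function $h(z)=-y\cdot z$ equals $-1$ at row $j$. It vanishes at the other rows and at the origin, and these $d$ vertices are affinely independent. So \eqref{eq:reflect} gives an admissible pair $(Z,w)$ with $|w_i|=\sigma_d$. If $w_i>0$, then $\chi_d\ge\sigma_d$. If $w_i<0$, some row $z$ of $Z$ has $i$-th coordinate $1$, and $w\cdot z=1$ again gives $\chi_d\ge\sigma_d$. In the other direction, Cramer's rule and Hadamard's inequality give $\chi_d\le d\cdot d^{d/2}$. Hence $\chi_d=d^{(1/2+o(1))d}$.

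\medskip\noindent\textbf{Step II: the top scale of a certificate.}
Suppose the lower bound fails. Then there is a sequence of certificates $S=s\circ v$, normalized as in Appendix~\ref{app:scales}, along which $\eps\to0$ and $T/L$ converges to a limit smaller than $\gamma/\Lambda_d$. Take $K$, $z_j$ and $b_j$ from Lemma~\ref{lem:scales}. By Lemma~\ref{lem:fixed}, we may assume $q=d$; also $T\to\infty$ and $b_1\to0$.

Let $h$ be the affine function with $h(z_0)=s(z_0)$ and $h(z_1)=\cdots=h(z_d)=0$. Every vertex $z$ is an affine combination $\sum_{i=0}^d\omega_iz_i$ whose coefficients satisfy \eqref{eq:cramer}, and $h(z)=\omega_0s(z_0)$. Recall that $b_0\ge1/K$. So, at every vertex,
\[
|s(z)-h(z)|\le Kb_1,\qquad\text{and either }h(z)=0\text{ or }|h(z)|\ge K^{-2}.
\]
Let $B_+$ and $B_-$ be the subsets of $[0,M]$ on which $h\circ v$ is positive and negative, respectively. On these sets $S=(1+o(1))\,h\circ v$ uniformly, and elsewhere $|S|\le Kb_1$. So, eventually, $u_0\in B_+$ and $S\ge1/(2K^2)$ on $B_+$. In particular, $B_+\subset[0,1)$.

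We claim that
\begin{equation}\label{eq:mass}
\mu(B_-)\le(\chi-1)\mu(B_+)+o(1).
\end{equation}
This is trivial if $B_-$ is empty. Otherwise, let $h_+\ge K^{-2}$ be the maximum of $h$ over the vertices. By \eqref{eq:ratio}, $\chi>1$ and $|h\circ v|\ge h_+/(\chi-1)$ on $B_-$. So \eqref{eq:budget} gives
\[
(1-o(1))\frac{h_+}{\chi-1}\,\mu(B_-)\le\int S^-\dd\mu\le\int S^+\dd\mu\le(1+o(1))h_+\mu(B_+)+Kb_1,
\]
and \eqref{eq:mass} follows because $\mu(B_+)\le1$.

\medskip\noindent\textbf{Step III: the second scale cannot be too small.}
Pass to a subsequence on which $\sup B_+\to a\in[0,1]$, and choose $u'\in B_+$ with $u'\to a$. Then $G(u')\ge S(u')\ge1/(2K^2)$ and, by \eqref{eq:mu}, $\mu(B_+)\le a^\gamma+o(1)$. Put
\[
t(a)=\bigl(1+(\chi-1)a^\gamma\bigr)^{1/\gamma}.
\]
Fix any $t>t(a)$, and then $0<\delta<1$ with $t^\gamma-(1+\delta)^\gamma>(\chi-1)a^\gamma$. By \eqref{eq:mu} and \eqref{eq:mass}, eventually $\mu[1+\delta,t]>\mu(B_-)$. So some $u\in[1+\delta,t]$ lies outside $B_+\cup B_-$. By \eqref{eq:ell} and \eqref{eq:lik},
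\[
Kb_1\ge|S(u)|\ge|\psi(u)|\ge\frac{\delta}{4K^2}\exp\Bigl(-\frac{T(t-u')}{1-\eps t}\Bigr).
\]
Thus $\log(1/b_1)\le(t-a+o(1))T$. Combining this with \eqref{eq:b1} and letting $t\downarrow t(a)$, we get
\[
\gamma\le(t(a)-a)\lim T/L .
\]

This is a contradiction once we check that $t(a)-a\le\Lambda_d$ on $[0,1]$. If $d=1$, then $t(a)-a=1-a\le1$. If $d\ge2$ and $\gamma\ge1$, then $t(a)$ is the $\ell^\gamma$-norm of an affine function of $a$, so $t(a)-a$ is convex. If $d\ge2$ and $\gamma<1$, then $t'(a)=(\chi-1)(a^{-\gamma}+\chi-1)^{1/\gamma-1}\ge1$ for $a>0$, so $t(a)-a$ is non-decreasing. In both of these cases the maximum is at $a=0$ or $a=1$, where the values are $1$ and $\chi^{1/\gamma}-1$.

\medskip\noindent\textbf{Step IV: upper bound.}
If $\Lambda_d=1$, use \eqref{eq:disjoint}. Otherwise, fix $1<t_1<\chi^{1/\gamma}$. Fix $0<\delta<1/3$ so small that $a_\delta:=(1-\delta)^\gamma-\delta^\gamma$ satisfies $\chi a_\delta>t_1^\gamma$. Let
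\[
k=\bigl\lceil(1+\delta)\gamma ML/(t_1-1)\bigr\rceil,
\]
and take $\theta$, $J_i$ and $\eta=(\eta_1,\ldots,\eta_d)^{\mathsf T}$ from Step~II of Appendix~\ref{app:int}.

Let $(Z,w)$ attain the maximum in \eqref{eq:chi}, and let $z_1,\ldots,z_d$ now denote the rows of $Z$. Let $z_+$ be the vertex with ones exactly where $w_i>0$, so that $w\cdot z_+=\chi$. Define the $d$ events by
\[
v(u)=\begin{cases}z_+&\text{on }(\delta,1-\delta],\\0&\text{on the rest of }[0,t_1],\\z_i&\text{on }J_i,\quad1\le i\le d,\end{cases}
\]
and let $S=s\circ v$, where
\[
s(z)=e^{-\theta}(w\cdot z-1)-z\cdot Z^{-1}\eta .
\]
Then $s(0)=-e^{-\theta}$ and $s(z_i)=-\eta_i$. Since $t_1>1$, every $\eta_i$ is $o(e^{-\theta})$, so $s(z_+)=(\chi-1+o(1))e^{-\theta}$. Eventually this is less than $c_\delta e^{-(1-\delta)\theta}$, and then $S\le\psi$ by \eqref{eq:neg} and \eqref{eq:pos}. By \eqref{eq:mu} and \eqref{eq:tail},
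\[
e^\theta\int S\dd\mu=(\chi-1)a_\delta-(t_1^\gamma-a_\delta)+o(1)-O\bigl(e^{\gamma L-(t_1-1)\theta}\bigr)\longrightarrow\chi a_\delta-t_1^\gamma>0 .
\]
So eventually $S$ is a certificate. Let $\delta\to0$, and then $t_1\uparrow\chi^{1/\gamma}$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

Here constants may depend on $\pi$ and $r$, but not on $d$ or $n$. Write $\psi_k(u)=u^r(1-\eps u)^k\ell(u)$ and $k_\pi=k_\pi(r)$. Step~I shows that a few extra demands leave a fixed margin under $\pi$. Step~II proves the lower bounds and evaluates $d_*$. Steps~III--V build certificates that lose less than the margin.

\medskip\noindent\textbf{Step I: the full prior.}
By \eqref{eq:mu}, there is a constant $U>2$ with $\mu[2,U]>2e^2$. If $\eps k\le1/U$, then $(1-\eps u)^k\ge e^{-2}$ on $[2,U]$, so $\int\psi_k\dd\mu\le1-\frac12e^{-2}\mu[2,U]<0$. Hence $\eps k_\pi>1/U$.

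Let $\rho(u)=(1-\eps u)/(1-\eps)$ and
\[
H(k)=(1-\eps)^{-k}\int\psi_k\dd\mu=\int u^r\rho(u)^k\ell(u)\dd\mu .
\]
The integrand is non-decreasing in $k$, because $\rho-1$ and $\ell$ have the same sign. On $[\frac14,\frac12]$ we have $\rho\ge1+\eps/2$ and $\ell\ge\frac14$. So, by \eqref{eq:mu},
\begin{equation}\label{eq:H}
H(k+j)-H(k)\ge c\,\eps j\qquad(j,k\ge0).
\end{equation}
For $u\ge1$ we have $\rho(u)\le e^{-\eps(u-1)}$, so $H(\lceil M\rceil)\ge-\int_{[1,M]}u^{r+1}e^{1-u}\dd\mu\ge-C$. By \eqref{eq:H}, $\eps k_\pi\le C$. This proves $k_\pi=\Theta(M)$.

Now fix $0<\delta\le1$, and put $k=k_\pi+\lceil\delta M\rceil$ and $\psi=\psi_k$. Then $1/U\le\eps(k-1)\le C$. From \eqref{eq:H}, \eqref{eq:ell} and $|\ell'|\le2$, we obtain
\begin{equation}\label{eq:margin}
\int\psi\dd\mu\ge c\,\delta,\qquad|\psi(u)|+|\psi'(u)|\le C_2e^{-\tau u}\quad(0\le u\le M),
\end{equation}
with $\tau=1/(2U)$ and a constant $C_2$. Since $\delta$ is arbitrary, each upper bound in the theorem follows if we find an $S\le\psi$, of the permitted form, with $\int(\psi-S)\dd\mu\to0$.

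\medskip\noindent\textbf{Step II: lower bounds, and the size of $d_*$.}
Note that $d_*\to\infty$. By definition,
\[
\exp^{(d_*-2)}(d_*-1)<M\le\exp^{(d_*-1)}(d_*).
\]
Applying $\log^*$ gives $\log^*M=d_*+\log^*d_*+O(1)$. Hence $\log^*\log^*M=\log^*d_*+O(1)$, and the formula for $d_*$ follows.

Let $d=d_*-4$, so that $M>\exp^{(d+2)}(d)$. Let $K=(d+2)!$. By Lemma~\ref{lem:scales}, and Lemma~\ref{lem:tower} with $j=0$, any certificate built from $d$ events satisfies
\[
\exp(e^d)<C(1+T+\log K)K^{1/\gamma}.
\]
Since $\log K=O(d\log d)$, this forces $T\to\infty$. So $N_{d_*-4}/k_\pi\to\infty$.

For a partition into at most $n$ intervals, the elements of $Y$ form a $1$-cover with $b_0=1$ and $q\le n-1$. Lemma~\ref{lem:tower} gives $\log^*M\le n-1+\log^*(C(1+T))$. So $T\to\infty$ whenever $n-\log^*M\to-\infty$.

\medskip\noindent\textbf{Step III: the tail.}
Given $t_1\ge1$, put $t_{i+1}=\exp(2\sqrt{t_i})$, so that $\sqrt{t_{i+1}}=\exp^{(i)}(\sqrt{t_1})$ and $t_{i+1}\ge t_i+1$. Let $J_i=(t_i,t_{i+1}]\cap[0,M]$ and $\eta_i=C_2e^{-\tau t_i}$. If $S=-\eta_i$ on $J_i$, then $0\le\psi-S\le\eta_i$ there. By \eqref{eq:mu}, the total loss on these intervals is at most
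\begin{equation}\label{eq:tail2}
\sum_{i\ge1}\eta_i\mu(J_i)\le C\sum_{i\ge1}\exp\bigl(2\gamma\sqrt{t_i}-\tau t_i\bigr),
\end{equation}
which tends to $0$ as $t_1\to\infty$.

\medskip\noindent\textbf{Step IV: intervals.}
Suppose $j:=n-\log^*M\to\infty$, and take $t_1=(\log j)^2$. The first $\log^*M$ intervals $J_i$ cover $(t_1,M]$. Divide $[0,\min(t_1,M)]$ into $j$ equal intervals, and let $S$ be the infimum of $\psi$ on each. By \eqref{eq:margin} and \eqref{eq:mu}, the loss on these $j$ intervals is at most $Ct_1^{1+\gamma}/j\to0$. With \eqref{eq:tail2}, this completes the proof of (ii).

\medskip\noindent\textbf{Step V: overlapping events.}
Let $d=d_*$ and $t_1=(\log d)^2$. Then $t_{d+1}\ge\exp^{(d-1)}(d)\ge M$, so $J_1,\ldots,J_d$ cover $(t_1,M]$. We use the same $d$ events to build the tail and to approximate $\psi$ on $[0,t_1]$.

Let $p=\lfloor d/2\rfloor$, and let $e_1,\ldots,e_d$ be the unit vectors. The following vertices each have exactly $p$ ones:
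\begin{gather*}
z_1=e_1+\cdots+e_p,\qquad z_i=z_1-e_i+e_{p+1}\quad(2\le i\le p),\\
z_i=z_1-e_1+e_i\quad(p<i\le d).
\end{gather*}
The equations $\xi\cdot z_i=\eta_i$, for an unknown $\xi\in\mathbb R^d$, are equivalent to
\begin{gather*}
\xi_{p+1}-\xi_i=\eta_i-\eta_1\quad(2\le i\le p),\qquad\xi_i-\xi_1=\eta_i-\eta_1\quad(p<i\le d),\\
\xi_1+\cdots+\xi_p=\eta_1 .
\end{gather*}
The first line determines every difference $\xi_i-\xi_1$, with $|\xi_i-\xi_1|\le2\eta_1$. The second line then determines $\xi_1$, with $|\xi_1|\le2\eta_1$. So there is a solution with $|\xi\cdot z|\le4d\eta_1$ at every vertex $z$.

Put $\lambda=C_2/(p-1)$. Since $\eta_1=C_2e^{-\tau(\log d)^2}$, eventually $4d\eta_1\le\lambda$. Writing $|z|$ for the sum of the coordinates of $z$, define the affine function
\[
s(z)=\lambda(|z|-p)-\xi\cdot z .
\]
On $J_i$ let $v=z_i$, so that $S=s\circ v$ equals $-\eta_i$ there. For $u\le t_1$, let $v(u)$ be the vertex whose first $p+\lfloor\psi(u)/\lambda\rfloor-1$ coordinates are $1$ and whose other coordinates are $0$. This number of coordinates lies in $[0,d]$, because $|\psi|\le(p-1)\lambda$. Then $\psi-3\lambda\le S\le\psi$ for $u\le t_1$. The loss there is at most $C\lambda t_1^\gamma=O((\log d)^{2\gamma}/d)\to0$. With \eqref{eq:tail2}, this completes the proof of (i).\hfill$\square$

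\section{Proof of Proposition~\ref{prop:num}}\label{app:num}

We return to the variable $x$, with $\Psi(x)=x^r(1-x)^k((1-x)^{46}-(1-\alpha))$ and $\eps=2.1615\ldots\times10^{-4}$. By Proposition~\ref{prop:dual}, a partition into sets $I_i$ certifies exactly when $\sum_i\pi(I_i)\inf_{I_i}\Psi\ge0$. We use
\[
\Psi(x)\ge x^r(1-x)^k(\alpha-46x)\ge-x^re^{-kx}\max(46x-\alpha,0).
\]
The middle expression is log-concave on $(0,\alpha/46)$, so its minimum over a subinterval is at an endpoint. The function $x^re^{-kx}(46x-\alpha)$ is log-concave for $x>\alpha/46$, so it has a single peak.

\medskip\noindent\textbf{No failures, $k=11000$.}
Cut at $6\times10^{-5}$ and $1.5\times10^{-3}$. The peak is at $\alpha/46+1/k$. On the three intervals, $\Psi$ is at least $3.68\times10^{-3}$, $-1.45\times10^{-4}$ and $-4.1\times10^{-9}$. The weighted sum is at least $(2.208-2.088-0.041)\times10^{-7}>0$.

\medskip\noindent\textbf{One failure, $k=17500$.}
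Let $A_1=(1.5\times10^{-5},\,8.5\times10^{-5}]$ and $A_2=(8.5\times10^{-5},\,1.1\times10^{-3}]$. The peak is near $2.865\times10^{-4}$. We have $\Psi\ge1.06\times10^{-7}$ on $A_1$, $\Psi\ge-6.3\times10^{-9}$ on $A_2$, and $\Psi\ge-2\times10^{-13}$ elsewhere. The weighted sum is at least $(7.42-6.40-0.20)\times10^{-12}>0$. So these two events certify, and so does the finer partition into four intervals.

\medskip\noindent\textbf{No failures, $k\le10000$.}
Since $\Psi/(1-\eps)^k$ is non-decreasing in $k$, it suffices to rule out $k=10000$. Refinement preserves certification, so suppose that exactly three intervals, with cut points $y_1\le y_2$, certify.

At $x_0=3.2\times10^{-4}$ we have $\Psi(x_0)<-1.92\times10^{-4}$, while the positive terms of the sum total at most $\alpha\eps<2.2\times10^{-6}$. Hence $y_2>x_0$. Only the first interval can then contribute a positive term, and this requires $y_1<\eps$. By convexity of $(1-x)^{46}$, that term is at most
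\[
\alpha\eps\max_{0\le u\le1}u(1-u)e^{-2.16u}<2.36\times10^{-7}.
\]
If $y_2\in[y',y'']$, the other two terms are negative, with total absolute value at least
\[
1.92\times10^{-4}\,(y'-2.17\times10^{-4})+(1-y'')\,|\Psi(y'')| .
\]
Split $[x_0,1]$ at $1.2\times10^{-3}$, $1.35\times10^{-3}$ and $1.47\times10^{-3}$. At these points $|\Psi|$ exceeds $2.67\times10^{-7}$, $6.8\times10^{-8}$ and $2.26\times10^{-8}$, respectively. For each of the four resulting ranges $[y',y'']$, the last display exceeds $2.39\times10^{-7}$. So the sum is negative, which is a contradiction.\hfill$\square$

\end{document}
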